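# Exact binomial backtests for multi-step Value-at-Risk forecasts and the limits of their power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of exceedances of correct one-step Value-at-Risk forecasts is binomial, whatever process generates the losses. For overlapping $h$-step forecasts this fails, and one usually splits the sample or relies on a normal approximation with an estimated long-run variance. From $n$ observations, we construct a randomized statistic that is exactly binomial whenever the forecasts are conditionally calibrated. If $n/h\to\infty$ and the conditional exceedance probability is too high on every day by a common local margin, the test has at least the power predicted by the normal approximation. This needs only a bound in probability on the variance estimate, unknown to the test, and neither stationarity nor mixing. For fixed $h$ and stationary ergodic data with positive long-run variance, the two tests are asymptotically equivalent. For fixed $h$ and variances between those of independent and fully clustered exceedances, we prove matching lower bounds. The test is asymptotically maximin, and no uniformly valid test improves its power under breaks in the variance without a loss elsewhere. A conservative one-sided version covers expected shortfall, with the same power bound for fixed $h$ and local alternatives with bounded conditional fourth moments.

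**Keywords**: backtesting, conditional calibration, multi-step forecasts, exact test, local power, Value-at-Risk, expected shortfall

## 1 Introduction

Regulatory capital for market risk refers to losses over ten days, but the regulatory backtest uses one-day forecasts of Value-at-Risk (VaR). Nolde and Ziegel (2017) formulate such backtests as tests of conditional calibration. Their Example 1 contrasts the two horizons. One step ahead, the exceedance count is binomial with essentially no conditions on the data. Several steps ahead, they turn to limit theorems. We ask how far the first statement extends to the second setting.

Two approaches to $h$-step forecasts are established. The first divides the centred count by a heteroscedasticity and autocorrelation consistent (HAC) standard error (Hansen and Hodrick, 1980; Giacomini and White, 2006). It uses all the data, but its level is asymptotic and rests on assumptions beyond calibration. The second splits the sample into $h$ interleaved subsamples and combines their tests by Bonferroni's inequality (Campbell and Ghysels, 1995; Diebold et al., 1998) or by averaging e-values (Henzi and Ziegel, 2022; Arnold et al., 2023). This is valid in finite samples, but each component sees only $n/h$ observations.

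For the mean of bounded i.i.d. variables, Romano and Wolf (2000) showed that conservative finite-sample validity is compatible with asymptotic efficiency. Voráček and Orabona (2025) approach that problem by betting. Wang et al. (2026) give finite-sample backtests for one-step forecasts of VaR and expected shortfall (ES).

We construct a statistic whose null distribution is exactly binomial at every horizon. Against a uniform local excess of exceedances, it has at least the limiting power of the HAC test, even if the dependence changes irregularly over time. To our knowledge, no earlier test combines these properties. We then determine what validity under calibration alone does cost. Suppose the long-run standard deviation $\sigma$ is a step function of time. A likelihood ratio test that knows this function has noncentrality proportional to the $L^2$ norm of $1/\sigma$. Our test attains the $L^1$ norm, and no valid test can uniformly improve on it.

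Several ingredients are borrowed. Separating blocks by short gaps is Bernstein's classical device. Level crossings of a martingale yield fair coins, a fact used for testing by Jones and Rolls (2011). Spending a fixed variance budget through predictable weights appears in Fisher (1998) and Hadad et al. (2021), and our feedback rule for the weights is in the spirit of Gibbs and Candès (2021). The lower bound uses the conditional error function of Proschan and Hunsberger (1995).

Section 2 presents the test and the lower bounds. Section 3 compares efficiencies, and Section 4 discusses limitations. The proofs are in Appendices A and B.

## 2 Backtesting of multi-step forecasts

### 2.1 Preliminaries

Let $X_t$ be the loss over the $h$ days ending on day $t$, adapted to a filtration $\{\mathcal F_t\}_{t\in\mathbb Z}$. Let $R_t$ be an $\mathcal F_{t-h}$-measurable forecast of $\mathrm{VaR}_\alpha$. Put
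$$p=1-\alpha,\qquad I_t=\mathbb 1\{X_t>R_t\},\qquad Y_t=I_t-p .$$
Theorems 1–3 hold for any adapted sequence $Y_1,\dots,Y_n$ with values in $[-1,1]$. We write
$$d_t=\mathbb E(Y_t\mid\mathcal F_{t-h}).$$

**Definition 1.** The sequence is *calibrated* if $d_t=0$ almost surely for all $t$. It is *super-calibrated* if $d_t\le0$ almost surely for all $t$.

For VaR, these are the $h$-step versions of the conditional notions of Nolde and Ziegel (2017). For an interval of days $\mathcal T$, define
$$Q(\mathcal T)=\sum_{t,t'\in\mathcal T,\ |t-t'|<h}Y_tY_{t'} .$$
The HAC statistic is $T_n=\sum_{t\le n}Y_t/\sqrt{Q(\{1,\dots,n\})}$, set to zero if the radicand is not positive.

Fix a level $\eta\in(0,1)$ and let $z=\Phi^{-1}(1-\eta)$. If $d_t=\delta\sqrt{h/n}$ and $Q(\{1,\dots,n\})/(nh)\to\sigma^2$, the usual normal approximation assigns the test $T_n>z$ the power
$$\Phi(\delta/\sigma-z). \tag{2.1}$$
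The binomial test based on every $h$-th day has limiting power (2.1) with $\sigma^2$ replaced by $p(1-p)$.

### 2.2 An exact calibration test

Assume $n\ge5h$, and set
$$k=\max\{4,\lceil\log(n/h)\rceil\},\qquad m=\Big\lfloor\frac{n}{(k+1)h}\Big\rfloor,\qquad N=k^3,\qquad A=k^3-3k^2 .$$
The statistic is computed in three steps.

*Blocks.* Divide the first $m(k+1)h$ days into $m$ periods of $(k+1)h$ days. Block $j$ consists of the last $kh$ days of period $j$. Let $U_j$ be the average of $Y_t$ over block $j$.

*Weights.* Put $g_1=\min\{1/k,m^{-1/2}\}$ and
$$g_{j+1}=\min\Big\{\frac1k,\ g_j\exp\Big(\frac Am-g_j^2U_j^2\Big)\Big\}. \tag{2.2}$$
This rule steers the sum of squares $\sum_j g_j^2U_j^2$ towards spending the budget $A$ evenly over time.

*Coins.* Let $\tau_0=0$. For $i=1,\dots,N$, round $i$ ends at
$$\tau_i=m\wedge\inf\Big\{j>\tau_{i-1}:\Big|\sum_{\tau_{i-1}<l\le j}g_lU_l\Big|>1-\frac1k\Big\},$$
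and has outcome $W_i=\sum_{\tau_{i-1}<j\le\tau_i}g_jU_j$. Empty sums are zero. Since $g_j\le1/k$, we have $|W_i|\le1$. Using independent auxiliary randomization, draw $C_i\in\{-1,1\}$ with probability $(1+W_i)/2$ for the value $1$. The statistic is
$$\beta^*=\#\{i\le N:C_i=1\}.$$

**Theorem 1.** *Under calibration, $\beta^*$ has the $\mathrm{Bin}(N,1/2)$ distribution. Under super-calibration, it is stochastically no larger than this distribution.*

Let $\varphi_n^*$ be the one-sided binomial test that rejects for large $\beta^*$, randomized at the critical value to have size $\eta$. It rejects every calibrated sequence with probability exactly $\eta$.

To describe its power, we call $s=(a_1,\sigma_1;\dots;a_r,\sigma_r)$ a *profile* if all entries are positive and $\sum_i a_i=1$. For fixed $\delta>0$, let
$$\pi(s)=\Phi\Big(\delta\sum_{i=1}^r\frac{a_i}{\sigma_i}-z\Big).$$

**Theorem 2.** *Let the law of the data and the horizon $h$ depend on $n$, with $n/h\to\infty$. Fix a profile $s$, and partition $\{1,\dots,n\}$ into deterministic consecutive intervals $\mathcal T_1,\dots,\mathcal T_r$ with $|\mathcal T_i|/n\to a_i$. Suppose that*
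$$d_t\ge\delta\sqrt{h/n}\quad\text{almost surely for all }t, \tag{2.3}$$
$$\frac{Q(\mathcal T_i)}{h|\mathcal T_i|}\le\sigma_i^2+o_P(1),\qquad i=1,\dots,r. \tag{2.4}$$
*Then $\liminf_n\mathbb E\varphi_n^*\ge\pi(s)$.*

The test depends on neither $\delta$ nor the profile. For $r=1$, the bound equals (2.1), and (2.4) concerns only the variance estimate for the whole sample. For $r\ge2$, Jensen's inequality gives
$$\sum_i a_i/\sigma_i\ \ge\ \Big(\sum_i a_i\sigma_i^2\Big)^{-1/2},$$
with strict inequality unless the $\sigma_i$ coincide. Under breaks in the variance, the guarantee thus exceeds (2.1) evaluated at the average variance.

Condition (2.3) asks for an excess on every day. Near a stationary law it can be dropped.

**Theorem 3.** *Fix $h$. Let $\{Y_t\}$ be calibrated, stationary and ergodic, with $\sigma^2=h^{-1}\sum_{|l|<h}\mathbb E(Y_0Y_l)>0$. Then*
$$\frac{2\beta^*-N}{\sqrt N}-T_n\to0\quad\text{in probability}.$$
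*The same therefore holds under every sequence of alternatives contiguous to this law.*

#### 2.2.1 Examples

**Example 1.** Let $f_t\in[-1,1]$ be an $\mathcal F_{t-h}$-measurable test function. The choice $Y_t=f_t(I_t-p)$ gives an exact version of the corresponding conditional calibration test. One may also let $Y_t$ be the score of a standard model minus that of an internal model, for a scoring function with values in $[0,1]$. The hypothesis $d_t\le0$ then says that the standard model dominates conditionally, which is a narrower hypothesis than dominance on average.

**Example 2.** Let $R_{1,t}<R_{2,t}$ be $\mathcal F_{t-h}$-measurable forecasts of $(\mathrm{VaR}_\nu,\mathrm{ES}_\nu)$, and put
$$Y_t=\frac{(X_t-R_{1,t})^+}{(1-\nu)(R_{2,t}-R_{1,t})}-1 . \tag{2.5}$$
This is the ES component of the identification function in Nolde and Ziegel (2017), divided by $R_{2,t}-R_{1,t}$. Equivalently, $Y_t+1$ is the e-statistic of Wang et al. (2026). Correct forecasts give $d_t=0$. Because $Y_t$ is unbounded above, we truncate it.

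**Proposition 4.** *Let $b=n^{1/4}$ and apply $\varphi_n^*$ to $\min\{Y_t,b\}/b$, with $Y_t$ from (2.5). Define $d_t$ and $Q$ from the untruncated $Y_t$.*

1. *If $d_t\le0$ for all $t$, the rejection probability is at most $\eta$.*
2. *Fix $h$. Suppose that (2.3) and (2.4) hold, and that $d_t\le K/\sqrt n$ and $\mathbb E(Y_t^4\mid\mathcal F_{t-h})\le K$ for a constant $K$. Then the limit inferior of the rejection probability is at least $\pi(s)$.*

The inequality in part 1 cannot be replaced by equality for all correct forecasts. To see this, take constant forecasts $r_1<r_2$ and integrable i.i.d. losses with $\mathrm{VaR}_\nu=r_1$ and exceedance probability $1-\nu$. Suppose a test rejects with probability $\eta$ whenever $\mathrm{ES}_\nu=r_2$. Moving a vanishing amount of tail mass far to the right shows that it also does so whenever $\mathrm{ES}_\nu<r_2$. This step is the argument of Bahadur and Savage (1956); see also Coelho (2026). Now mix such a law with one that has $\mathrm{ES}_\nu>r_2$. The rejection probability is a polynomial in the mixing weight and equals $\eta$ on an interval. It is therefore constant, and the test has no power against understated ES in this model.

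### 2.3 Lower bounds

We return to VaR. Fix $p$ and $h\ge2$, and let $n$ run through multiples of $h$. We consider profiles with
$$p(1-p)/h\ \le\ \sigma_i^2\ \le\ p(1-p). \tag{2.6}$$
The endpoints correspond to independent and to fully clustered exceedances.

Divide the days into $n/h$ groups of $h$ consecutive days. Group $l$ belongs to $\mathcal T_i$ if $a_1+\dots+a_{i-1}<lh/n\le a_1+\dots+a_i$. We define two laws.

- Under $P_{n,s}$, the groups are independent. The indicators of a group in $\mathcal T_i$ are either $h$ copies of one Bernoulli($p$) variable or $h$ independent such variables. The probability of the first case is chosen so that the group mean has variance $\sigma_i^2$.
- Under $P^\delta_{n,s}$, each group is exponentially tilted in its mean so that every indicator has expectation $p+\delta\sqrt{h/n}$. This is possible for large $n$.

To obtain losses and forecasts, set $R_t=1$ and let $X_t$ be $I_t$ plus an independent uniform variable on $(0,1)$. Day $t-h$ always lies in an earlier group than day $t$. Hence $P_{n,s}$ is calibrated in the natural filtration. The law $P^\delta_{n,s}$ satisfies (2.3), and it satisfies (2.4) by the law of large numbers.

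Let $s^{(j)}$ be the profile that consists of the first $j$ pieces of $s$, with the $j$-th piece extended to the end of the sample.

**Theorem 5.** *Let $s$ satisfy (2.6), and let $\varphi_n$ be arbitrary, possibly randomized, tests based on the losses and forecasts.*

1. *Let $r=1$. If $\varphi_n$ has level $\eta+o(1)$ under $P_{n,s}$, then its power under $P^\delta_{n,s}$ is at most $\pi(s)+o(1)$.*
2. *Let $r\ge2$. Suppose that $\varphi_n$ has level $\eta+o(1)$ uniformly over all calibrated laws, and power at least $\pi(s^{(j)})-o(1)$ under $P^\delta_{n,s^{(j)}}$ for each $j<r$. Then its power under $P^\delta_{n,s}$ is at most $\pi(s)+o(1)$.*

By part 1 and Theorem 2, the single test $\varphi_n^*$ is asymptotically maximin for every variance bound in (2.6). By part 2, a valid test that matches $\pi$ on all these profiles exceeds it on none.

In comparison, the likelihood ratio test of $P_{n,s}$ against $P^\delta_{n,s}$ has limiting power
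$$\Phi\Big(\delta\Big(\sum_i a_i/\sigma_i^2\Big)^{1/2}-z\Big). \tag{2.7}$$
This exceeds $\pi(s)$ unless the $\sigma_i$ coincide. Thus no uniformly valid test attains (2.7) both for a constant variance and after a break away from it. The reason is that calibration allows the occurrence of a break to depend on the exceedances already seen.

Our last result concerns the role of randomization.

**Proposition 6.** *Fix $n$ and $h$. For every $p$ outside a finite set of algebraic numbers, the following holds. Let $\varphi(I_1,\dots,I_n)\in\{0,1\}$ have the same expectation $\eta$ under all calibrated laws. If $\mathbb P(I_t=1\mid\mathcal F_{t-h})=q>p$ for all $t$, then $\mathbb E\varphi$ is at most the power of the most powerful level-$\eta$ test of $p$ against $q$ based on $\lceil n/h\rceil$ independent Bernoulli trials.*

## 3 Numerical illustrations

Take $h=10$ and $p=0.01$. For overlapping sums of i.i.d. normal daily losses, evaluating the bivariate normal exceedance probabilities gives $\sigma^2\approx0.42\,p(1-p)$. The binomial test on every tenth day then needs asymptotically about 2.4 times as many days as $\varphi_n^*$ for the same local power.

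For the laws of Section 2.3, define the efficiency of a test as its squared noncentrality divided by that in (2.7). Table 1 gives the infimum over all profiles satisfying (2.6). The last two rows follow from Kantorovich's inequality, and they are attained by profiles that use only the endpoints of (2.6).

| Test | Exact size | Noncentrality divided by $\delta$ | Lowest efficiency | $h=10$ |
|---|---|---|---|---|
| Every $h$-th day | yes | $(p(1-p))^{-1/2}$ | $1/h$ | 0.10 |
| HAC | no | $(\sum a_i\sigma_i^2)^{-1/2}$ | $4h/(1+h)^2$ | 0.33 |
| $\varphi_n^*$ | yes | $\sum a_i/\sigma_i$ | $4\sqrt h/(1+\sqrt h)^2$ | 0.73 |

*Table 1. Asymptotic efficiency relative to the likelihood ratio test for a known profile.*

## 4 Discussion

An exact binomial backtest is available at every forecast horizon, and near stationary ergodic laws it costs no first-order power relative to the HAC test. A cost appears when the clustering of exceedances can change. Among valid tests that are efficient for the preceding profiles, Theorem 5 identifies it as the gap between the $L^1$ and $L^2$ norms of $1/\sigma$.

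The null distribution is exact in finite samples, but our power statements are asymptotic. The constants in the construction were chosen to keep the proofs short, and we do not expect useful power from one year of daily data. Tuning for moderate samples, and the second-order cost of exactness, remain open. Proposition 6 also leaves open whether randomization can be avoided at a particular rational level such as $p=0.01$.

## Appendix A. Level and power of the test

Let $\mathcal G_j=\mathcal F_{j(k+1)h}$ and $\mu_j=\mathbb E(U_j\mid\mathcal G_{j-1})$. For $t$ in block $j$ we have $\mathcal G_{j-1}\subseteq\mathcal F_{t-h}$, so $\mu_j$ is the block average of $\mathbb E(d_t\mid\mathcal G_{j-1})$. The weights are predictable, and the $\tau_i$ are bounded stopping times for $\{\mathcal G_j\}$. Optional stopping gives
$$e_i:=\mathbb E(W_i\mid\mathcal G_{\tau_{i-1}})=\mathbb E(D_i\mid\mathcal G_{\tau_{i-1}}),\qquad D_i=\sum_{\tau_{i-1}<j\le\tau_i}g_j\mu_j . \tag{A.1}$$

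**Proof of Theorem 1.** The rounds do not depend on the auxiliary randomization. Given $\mathcal G_{\tau_{i-1}}$ and $C_1,\dots,C_{i-1}$, the event $C_i=1$ therefore has probability $(1+e_i)/2$. Under calibration, $e_i=0$ by (A.1), so the coins are independent and fair. Under super-calibration, $e_i\le0$, and the coins can be coupled successively below independent fair coins. ∎

### A.1 Two lemmas

As $n/h\to\infty$, we have $k\to\infty$, $A\sim N$, $km\sim n/h$ and $\log m\le k$. Moreover, $m$ grows faster than every power of $k$. The first lemma is deterministic.

**Lemma A.1.** *For all $U_1,\dots,U_m\in[-1,1]$, the weights satisfy $g_j\ge g_1$ and $\sum_{j\le m}g_j^2U_j^2\le A$. Let $0<g_*\le2/(3k)$ and $\psi(g)=(3/2-g/g_*)^+$. Then, for every interval $J$ of blocks,*
$$\frac1m\sum_{j\in J}\psi(g_j)\le\frac{g_*^2}{2A}\sum_{j\in J}U_j^2+\frac{\log m}{A}+\frac Am+\frac1{k^2}. \tag{A.2}$$

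**Proof.** Put $\Delta_j=A/m-g_j^2U_j^2$. A weight can decrease only if $g_j>\sqrt{A/m}\ge4/\sqrt m$, and it is then multiplied by at least $e^{-1/16}$. Hence $g_j\ge g_1$ for all $j$. Summing $\log g_{j+1}-\log g_j\le\Delta_j$ gives the bound on the sum of squares.

Let $\Psi(y)=\int_y^\infty\psi(e^u)\,du$. This function is nonnegative and vanishes for $y\ge\log(1/k)$. It is at most $\log m$ for $y\ge\log g_1$, and its derivative is Lipschitz with constant $3/2$. The cap in (2.2) does not affect $\Psi$, so
$$\Psi(\log g_{j+1})=\Psi(\log g_j+\Delta_j)\le\Psi(\log g_j)-\psi(g_j)\Delta_j+\Delta_j^2 .$$
Since $\Delta_j^2\le A^2/m^2+g_j^2U_j^2/k^2$, summation yields
$$\sum_{j\in J}\psi(g_j)\Delta_j\le\log m+A^2/m+A/k^2 .$$
Finally, $\psi(g)g^2\le g_*^2/2$, because $x^2(3/2-x)\le1/2$ for $x\ge0$. Insert the definition of $\Delta_j$ and divide by $A$. ∎

**Lemma A.2.** *Let $n/h\to\infty$ and $\mu_j\ge0$ for all $j$. Put $D=\sum_{j\le m}g_j\mu_j$. If $\mathbb P(D\ge\theta\sqrt N)\to1$ for some $\theta>0$, then $\liminf\mathbb E\varphi_n^*\ge\Phi(\theta-z)$.*

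**Proof.** *Step 1: the rounds collect enough drift.* For $j\le\tau_N$, let $w_j\in[-1,1]$ be the sum accumulated in the current round before block $j$. Expanding the squares gives
$$\sum_{i=1}^NW_i^2=\sum_{j\le\tau_N}g_j^2U_j^2+2\sum_{j\le\tau_N}w_jg_j\mu_j+2M, \tag{A.3}$$
where $M=\sum_{j\le\tau_N}w_jg_j(U_j-\mu_j)$. By Lemma A.1, $\mathbb EM^2\le A$.

If $\tau_N=m$, then $\sum_iD_i=D$. Otherwise all rounds ended by crossing the barrier, so $\sum_iW_i^2\ge N(1-1/k)^2\ge A+k^2$. In that case (A.3) gives $\sum_iD_i\ge k^2/2-M$. Since $k^2/\sqrt N\to\infty$, we conclude that $\mathbb P(\sum_iD_i\ge\theta\sqrt N)\to1$.

*Step 2: the drift appears in the means of the coins.* Suppose block $j$ belongs to round $i$. Then
$$\mathbb E\Big(\sum_{j\le l\le\tau_i}g_l\mu_l\,\Big|\,\mathcal G_{j-1}\Big)=\mathbb E(W_i-w_j\mid\mathcal G_{j-1})\le2 .$$
We also have $D_i^2\le2\sum_jg_j\mu_j\sum_{l\ge j}g_l\mu_l$, with both sums taken within round $i$. Together these give $\mathbb E(D_i^2\mid\mathcal G_{\tau_{i-1}})\le4e_i$.

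Fix $\theta'\in(0,\theta)$ and put $\chi_i=\mathbb 1\{e_1+\dots+e_i\le\theta'\sqrt N\}$, which is $\mathcal G_{\tau_{i-1}}$-measurable. The martingale sum $\sum_i\chi_i(D_i-e_i)$ has second moment at most $4\theta'\sqrt N$. On the event $\{\chi_N=1,\ \sum_iD_i\ge\theta\sqrt N\}$, it is at least $(\theta-\theta')\sqrt N$. Chebyshev's inequality and Step 1 give $\mathbb P(\chi_N=1)\to0$. As $0\le e_i\le1$, it follows that $N^{-1/2}\sum_i\chi_ie_i\to\theta'$ in probability.

*Step 3: normal limit.* If $\chi_i=1$, let $C_i'=C_i$. If $\chi_i=0$, obtain $C_i'$ from $C_i$ by changing a $1$ into $-1$ with probability $e_i/(1+e_i)$. Then $C_i'\le C_i$, and $C_i'$ has conditional mean $\chi_ie_i$ given the preceding rounds and coins. The conditional variances sum to $N-O(\sqrt N)$.

A martingale with uniformly bounded increments and total conditional variance $N(1+o_P(1))$, divided by $\sqrt N$, is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). Hence $N^{-1/2}\sum_iC_i'$ converges in distribution to $\mathcal N(\theta',1)$. The test rejects when $\sum_iC_i=2\beta^*-N$ exceeds $(z+o(1))\sqrt N$. Let $\theta'\uparrow\theta$. ∎

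### A.2 Proofs of the power results

Let $\mathcal T$ be an interval of days, and let $J$ index the periods contained in it. Put $\zeta_j=(kh)^{-2}\sum Y_{t'}Y_t$, where the sum runs over $t',t$ in block $j$ with $t-t'\ge h$. At most $h(|J|+2k+2)$ days of $\mathcal T$ lie outside the blocks in $J$, and each occurs in fewer than $4h$ terms of $Q(\mathcal T)$. Days in different blocks are more than $h$ apart. Therefore
$$\sum_{j\in J}U_j^2=\frac{Q(\mathcal T)}{(kh)^2}+2\sum_{j\in J}\zeta_j+O\Big(\frac{|J|+k}{k^2}\Big), \tag{A.4}$$
with an absolute constant. If all $d_t\ge0$, conditioning each term on $\mathcal F_{t-h}$ shows that $|\mathbb E(\zeta_j\mid\mathcal G_{j-1})|\le\mu_j$. Since $|\zeta_j|\le1$, the sum over $J$ of the conditionally centred $\zeta_j$ has second moment at most $|J|$.

**Proof of Theorem 2.** For large $n$ we have $g_j\ge g_1=m^{-1/2}$. On the event $\sum_j\mu_j>k^2\sqrt m$, this gives $D>k^2$, which is of larger order than $\sqrt N$.

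Consider the complementary event, and let $J_i$ index the periods in $\mathcal T_i$. By (A.4), (2.4) and $k^2\sqrt m=o(m/k)$,
$$\sum_{j\in J_i}U_j^2\le(\sigma_i^2+o_P(1))\frac{a_im}{k}.$$
Apply Lemma A.1 with $g_*=\sqrt{Ak/m}/\sigma_i$, which is $o(1/k)$. The right side of (A.2) is at most $a_i/2+o_P(1)$. Since $g\ge g_*(3/2-\psi(g))$ and $|J_i|/m\to a_i$,
$$\sum_{j\in J_i}g_j\ge\sqrt{Akm}\,\Big(\frac{a_i}{\sigma_i}-o_P(1)\Big).$$
Multiply by $\delta\sqrt{h/n}\le\mu_j$ and sum over $i$. Because $Akmh/n\sim N$, on both events
$$D/\sqrt N\ge\delta\sum_ia_i/\sigma_i-o_P(1).$$
Lemma A.2 applies to every positive $\theta<\delta\sum_ia_i/\sigma_i$, which proves the claim. ∎

**Proof of Theorem 3.** Here $\mu_j=0$. Let $g_*=\sqrt{Ak/m}/\sigma$ and $x_j=g_*^2U_j^2$. We first show that the weights are close to $g_*$.

Divide the blocks into windows of $k^3$ consecutive blocks, and put $\kappa=k^3A/m$, which tends to zero. For a window $J$, write $x_J=\sum_{j\in J}x_j$. The $L^1$ ergodic theorem and (A.4) give $\sum_{j\in J}U_j^2=\sigma^2k^2+o(k^2)$ in $L^1$. Hence $\mathbb E|x_J-\kappa|=o(\kappa)$, uniformly over windows by stationarity.

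If $g_j>2g_*$, then $\psi(g_j)=\psi(g_{j+1})=0$. Otherwise $|\psi(g_{j+1})-\psi(g_j)|\le\frac32(A/m+4x_j)$. Thus $\psi(g_j)$ varies by at most $14\kappa$ over a window with $x_J\le2\kappa$. Using $0\le\psi\le3/2$ on the other windows, we obtain in all cases
$$\Big|\sum_{j\in J}\psi(g_j)(x_j-A/m)\Big|\le5|x_J-\kappa|+42\kappa^2 .$$
There are at most $A/\kappa$ complete windows, and an incomplete last window contributes $o(1)$. Summing over windows and using (A.2),
$$\sum_jx_j=A+o_P(A),\qquad\sum_j\psi(g_j)x_j\le A/2+o_P(A).$$
It follows that $\sum_jg_jg_*U_j^2\ge\sum_j(3/2-\psi(g_j))x_j\ge A-o_P(A)$. Together with $\sum_jg_j^2U_j^2\le A$, this yields
$$\sum_j(g_j-g_*)^2U_j^2=o_P(N),\qquad\text{and hence}\qquad\sum_jg_j^2U_j^2=N+o_P(N).$$

The martingale $\sum_j(g_j-g_*)U_j$ has bounded increments. Stopping it when its sum of squares exceeds an arbitrarily small multiple of $N$ shows that it is $o_P(\sqrt N)$. By (A.3) and the argument following it, $\mathbb P(\tau_N=m)\to1$ and $\sum_iW_i^2=N+o_P(N)$. Given the data, $\sum_i(C_i-W_i)$ is centred with variance $N-\sum_iW_i^2=o_P(N)$. Consequently,
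$$2\beta^*-N=g_*\sum_jU_j+o_P(\sqrt N).$$

Finally, $g_*/(kh\sqrt N)\sim1/(\sigma\sqrt{nh})$. The $o(n)$ unused days contribute $o_P(\sqrt n)$ to $\sum_tY_t$, because terms at least $h$ apart are uncorrelated. Since $Q(\{1,\dots,n\})/(nh)\to\sigma^2$, the claim follows. ∎

**Proof of Proposition 4.** Put $\hat Y_t=\min\{Y_t,b\}$. Then $\hat Y_t/b\in[-1,1]$ and $\hat Y_t\le Y_t$, so part 1 follows from Theorem 1.

In part 2, truncation lowers $d_t$ by at most $K/b^3=o(n^{-1/2})$. Hence $\mu_j\ge(\delta-o(1))\sqrt{h/n}/b$. We repeat the decomposition (A.4) for $\hat Y_t$ with three estimates.

- Truncation changes $Q(\mathcal T_i)$ by $O(n/b)$ in $L^1$, since $\|Y_t-\hat Y_t\|_2\le\sqrt K/b$.
- Terms involving days outside the blocks contribute $O(m+k)$ in $L^1$.
- In each block, the sum of $\hat Y_{t'}\hat Y_t$ over $t-t'\ge h$ has second moment $O(k^4)$ and conditional mean $O(k^2/\sqrt n)$ in $L^1$. The total over blocks is $O_P(k^2\sqrt m+mk^2/\sqrt n)$.

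All three errors are $o_P(n)$. Therefore $\sum_{j\in J_i}U_j^2\le(\sigma_i^2+o_P(1))a_im/(kb^2)$. Now proceed as in the proof of Theorem 2 with $g_*=b\sqrt{Ak/m}/\sigma_i$, which is still $o(1/k)$. The factor $b$ cancels in the bound for $D$. ∎

## Appendix B. Proofs of the lower bounds

**Proof of Theorem 5.** We identify a test with its rejection probability given the data. Expectations refer to $P_{n,s}$ unless stated otherwise. Let
$$Z_i=\frac{1}{\sigma_i\sqrt{nh}}\sum_{t\in\mathcal T_i}Y_t,\qquad Z=\sum_{i=1}^rZ_i,\qquad\varphi^s=\mathbb 1\{Z>z\}.$$
The $Z_i$ are independent and asymptotically $\mathcal N(0,a_i)$. By Hoeffding's lemma, each of their exponential moments is bounded in $n$.

The tilting parameter for a group in $\mathcal T_i$ is $(1+o(1))\delta\sqrt{h/n}/\sigma_i^2$. Hence the likelihood ratio of $P^\delta_{n,s}$ to $P_{n,s}$ is $\prod_iL_i(Z_i)$, where
$$L_i(x)=e^{u_{n,i}x-v_{n,i}},\qquad u_{n,i}\to\frac{\delta}{\sigma_i},\qquad v_{n,i}\to\frac{a_i\delta^2}{2\sigma_i^2}.$$
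This gives (2.7), and shows that $\varphi^s$ has limiting power $\pi(s)$.

We prove the following by induction on $r$. Under the hypotheses of the theorem, the power of $\varphi_n$ is at most $\pi(s)+o(1)$. If it is also at least $\pi(s)-o(1)$, then
$$\mathbb E|\varphi_n-\varphi^s|\to0. \tag{B.1}$$

Let $\mathcal H$ be generated by the data before $\mathcal T_r$, and put
$$Z_-=\sum_{i<r}Z_i,\qquad c=\mathbb E(\varphi_n\mid\mathcal H),\qquad c^*=\mathbb E(\varphi^s\mid\mathcal H).$$
We claim that
$$\mathbb E(c-c^*)^+\to0. \tag{B.2}$$
For $r=1$, the field $\mathcal H$ is trivial, and (B.2) is the assumption on the level.

For $r\ge2$, let $s'=s^{(r-1)}$, and let $c'$ be the conditional expectation of $\varphi_n$ given $\mathcal H$ under $P_{n,s'}$. The laws $P_{n,s}$ and $P_{n,s'}$ agree on $\mathcal H$. Under each of them, the corresponding statistic $Z$ equals $Z_-$ plus an independent term that is asymptotically $\mathcal N(0,a_r)$. The induction hypothesis (B.1) for $s'$ thus gives $\mathbb E|c'-c^*|\to0$ and $\mathbb Ec'\to\eta$.

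Now consider the law that follows $P_{n,s}$ until the start of $\mathcal T_r$, and then continues according to $s$ if $c>c'$ and according to $s'$ otherwise. Given all earlier groups, every indicator still has mean $p$, so this law is calibrated. Its rejection probability is $\mathbb E\max\{c,c'\}$, which must be at most $\eta+o(1)$. Hence $\mathbb E(c-c')^+\to0$, and (B.2) follows.

Put $\Lambda=\prod_{i<r}L_i(Z_i)$ and $\ell=L_r(z-Z_-)$. Both are $\mathcal H$-measurable, and $\varphi^s=\mathbb 1\{L_r(Z_r)>\ell\}$. The power of $\varphi^s$ minus that of $\varphi_n$ therefore equals
$$\mathbb E\big[\Lambda\,|L_r(Z_r)-\ell|\,|\varphi^s-\varphi_n|\big]+\mathbb E\big[\Lambda\ell\,(c^*-c)\big].$$
The first term is nonnegative. The second is at least $-o(1)$ by (B.2) and the Cauchy–Schwarz inequality, because $\Lambda\ell$ is bounded in $L^2$. This proves the power bound.

If the bound is attained, the first term tends to zero. The factor $\Lambda|L_r(Z_r)-\ell|$ converges in distribution to an almost surely positive variable, so (B.1) follows. This completes the induction. ∎

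**Proof of Proposition 6.** Every $\varphi:\{0,1\}^n\to\{0,1\}$ has an expansion
$$\varphi=\sum_{B\subseteq\{1,\dots,n\}}c_B(p)\,Y_B,\qquad Y_B=\prod_{t\in B}(I_t-p),$$
in which each $c_B$ is a polynomial with integer coefficients. Exclude the roots of all nonzero polynomials that arise in this way. There are finitely many.

Call $B$ *crowded* if it has at least two elements and its two largest elements differ by less than $h$. A law on $\{0,1\}^n$ is calibrated in the natural filtration if and only if $\mathbb EY_B=0$ for all nonempty $B$ that are not crowded. Indeed, the products over subsets of $\{1,\dots,t-h\}$ span the functions of $I_1,\dots,I_{t-h}$. Calibration in a larger filtration implies calibration in the natural one.

The $Y_B$ are orthogonal under the i.i.d. Bernoulli($p$) law. For crowded $B$, the law with density $1+Y_B$ relative to it is therefore calibrated. Passing to this law changes $\mathbb E\varphi$ by $c_B(p)(p(1-p))^{|B|}$. Hence $c_B(p)=0$, and by the choice of $p$ the polynomial $c_B$ vanishes identically.

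Expanding at $q$ instead of $p$ now shows that $\mathbb E\varphi=c_\emptyset(q)$ under every law with $h$-step conditional exceedance probability $q$. One such law repeats a single independent Bernoulli($q$) variable throughout each of $\lceil n/h\rceil$ groups of at most $h$ consecutive days. On this family, $\varphi$ is a test based on $\lceil n/h\rceil$ Bernoulli trials, with size $\eta$ at $p$. The Neyman–Pearson lemma gives the claim. ∎
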